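# ALMOST LINEAR CONVERGENCE OF THE GIBBS SAMPLER FOR HIDDEN POTTS MODELS WITH MANY COLOURS OR STRONG SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image of $N$ pixels on a $d$-dimensional torus of even side, $d\ge2$, is drawn from the $q$-colour Potts prior with parameter $\beta$ and observed with independent noise. Suppose that $\max(q,\beta)$ exceeds a constant depending only on $d$. We prove that, with high probability over the data, the Gibbs sampler for the posterior converges from every initial state in $N^{1+o(1)}$ iterations, in the Wasserstein metric and in total variation. The noise densities must be linearly independent, with exponential tails for their log-ratios. This includes normal noise of any fixed variance. For large $q$ the result covers every temperature, including the first-order transition. It also holds for general pairwise smoothing priors at low temperature. The proof uses neither monotonicity nor strong spatial mixing. It derives a logarithmic Sobolev inequality by permuting three copies of the image on the clusters where they differ.

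*Mathematics Subject Classification.* 60J10, 65C05, 62M40, 82C20.

*Key words and phrases.* Bayesian image restoration; Gibbs sampler; Hidden Potts model; Logarithmic Sobolev inequality; Wasserstein metric.

## 1. Introduction

Since Geman and Geman (1984) and Besag (1986), a standard way to restore or segment a noisy image has been to choose a Markov random field prior and update one pixel at a time. The usual prior for unordered colours is the Potts model. The user needs to know how the number of iterations grows with the number $N$ of pixels.

Gibbs (2004) obtained $O(N\log N)$ bounds in the Wasserstein metric for a quadratic grey-scale prior, and for binary images when the smoothing parameter is below a threshold. Both applications use monotone chains whose coupled copies approach each other at every step. With three or more unordered colours there is no monotonicity. With strong smoothing and heavy noise there is no one-step contraction either. Indeed, for large $q$ and $\beta$ at or above the transition point, the sampler for the Potts prior on a torus of side $n$ needs $\exp(cn^{d-1})$ iterations (Borgs, Chayes and Tetali 2012).

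In this paper we show that data generated by the model remove this slowdown, however heavy the noise. We work on a torus of even side, with noise satisfying the identifiability and tail conditions of Section 3.1. If either $q$ or $\beta$ exceeds a constant depending only on the dimension, then with high probability the posterior sampler converges from every initial state within

$$N\exp\{C(\log N)^{1-1/d^2}\}$$

iterations. The constant $C$ depends on the noise, but the permitted range of $(q,\beta)$ does not. Under the same assumptions, the Wasserstein distance per pixel, averaged along the run and over the data, becomes small after $O(N)$ iterations. The expected influence of distant pixels also decays exponentially. These results extend to pairwise smoothing priors with large $\beta$, including nonconvex edge-preserving priors. We do not treat the remaining bounded range of $(q,\beta)$.

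The closest earlier results concern two colours, or the Potts model without data. Ding, Song and Sun (2023) prove strong spatial mixing for the Ising model with arbitrary fields above the critical temperature. El Alaoui, Eldan, Gheissari and Piana (2023) prove subpolynomial relaxation for the Ising model with independent random fields, assuming strong spatial mixing in expectation. That assumption holds for strong fields; see also Han (2026). Blanca, Gheissari, Park and Zhang (2026) and Yin and Khemani (2026) treat the Potts prior throughout its high-temperature phase. The passage from weak spatial mixing to fast convergence in Martinelli and Olivieri (1994) requires monotonicity. Rebeschini and van Handel (2015) and El Alaoui and Montanari (2021) study the locality of posterior distributions on lattices, but not the convergence of the Gibbs sampler.

Our method starts from van den Berg's (1993) observation that two independent copies of a Markov field can be exchanged on a cluster where they differ. Chazottes, Redig and Völlering (2011) derive Poincaré inequalities from disagreement percolation, and Caputo and Sinclair (2018) study entropy production when coordinates are exchanged between copies. We add two ideas. First, with three copies the permutations control relative entropy. Second, a large cluster always contains pieces that are attached to the rest by few edges, and these pieces can be studied at equilibrium. There we can use the fact that a posterior sample has the same joint law with the data as the true image (see Nishimori and Wong 1999).

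The general method is given in Section 2 and applied to image restoration in Section 3. Section 4 treats distant pixels, and Section 5 discusses the assumptions.

## 2. Convergence Bounds from Three Copies of the Image

The pixels are the points of $(\mathbf Z/n\mathbf Z)^d$, with $d\ge2$ and $N=n^d$. Edges join nearest neighbours, and distances between pixels are measured in the maximum norm. An image is an element $x$ of $\{1,\dots,q\}^N$, where $q\ge2$. Consider

$$\pi(x)\propto\prod_{\langle i,j\rangle}\psi(x_i,x_j)\prod_i\ell_i(x_i),\tag{2.1}$$

where $\psi$ is positive and symmetric and the $\ell_i$ are positive. Put

$$\rho=\frac{\max\psi}{\min\psi},\qquad h=\max_{i,a,b}\log\frac{\ell_i(a)}{\ell_i(b)},\qquad \gamma=1-\frac1{d^2}.$$

We write $KL$ for relative entropy and $TV$ for total variation distance. The Wasserstein metric $W$ is the least expected number of differing pixels over all couplings. Thus $TV\le W\le N\cdot TV$.

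For a set $B$ of pixels, let $\pi_Bf$ be the conditional expectation of $f$ given the colours outside $B$, and let

$$V_B(f)=\pi[(f-\pi_Bf)^2],\qquad \mathcal E(f)=\sum_iV_{\{i\}}(f).$$

The random scan Gibbs sampler has transition operator $P=N^{-1}\sum_i\pi_{\{i\}}$.

**Marks and clusters.** Following Edwards and Sokal (1988), we add variables to the edges. Fix $u\in[0,\min\psi]$. Given $x$, each edge $\langle i,j\rangle$ is independently marked *blank* with probability $u/\psi(x_i,x_j)$. Otherwise its mark is the pair $(x_i,x_j)$. In the joint law, a blank edge has weight $u$ and an edge marked $(a,b)$ has weight $\psi(a,b)-u$.

Consider three marked images $x^1,x^2,x^3$. An edge is *concordant* if its three marks are equal, and *discordant* otherwise. The *clusters* are the components, including single pixels, of the graph of discordant edges. Permuting the three copies on the pixels and edges of one cluster preserves the clusters and the product of the three weights. The reason is that a concordant edge is either blank in all three copies, or has the same colours at its ends in all three.

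**Regions.** Fix an integer $r\ge2$ and $\eta\in(0,1)$. Let $U$ be a connected set contained in a box of side at most $n/2$, regarded as a subset of $\mathbf Z^d$. Let $\operatorname{fill}(U)$ be the union of $U$ and those components of its complement that have at most $r$ pixels. A *region* is a set $S=\operatorname{fill}(U)$ with $|U|>r^d$.

Write $\partial S$ for the set of edges leaving $S$. For $K\subseteq\partial S$, let $E(S,K)$ be the event that

- every edge of $\partial S\setminus K$ is concordant, and
- $S=\operatorname{fill}(U)$ for some $U$ with $|U|>r^d$ that is connected by its own discordant edges.

Take three independent marked images, with $x^2$ and $x^3$ drawn from $\pi$, and $x^1$ drawn from $\pi$ conditioned on prescribed colours outside $S$. Let $p(S,K)$ be the largest probability of $E(S,K)$ over all prescriptions. Define

$$Z_i(m)=\sum_{\substack{\text{regions }S\ni i\\|S|\ge m}}\ \sum_{\substack{K\subseteq\partial S\\|K|\le\eta|S|}}p(S,K).$$

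**Theorem 2.1.** *There is a constant $C$, depending only on $d,q,\psi,r,\eta$, with the following property. Let $m$ be an integer with $r^d<m\le n/C$, and let $\nu=f^2\pi$ be a probability measure with $f\ge0$. Put*

$$\Delta=e^{Cm^\gamma}\Big(\mathcal E(f)+\sum_iZ_i(m)\Big).$$

*Then*

$$W(\nu,\pi)\le\Delta+\sqrt{N\Delta}\tag{2.2}$$

*and*

$$KL(\nu\,|\,\pi)\le(h+\log N)\Delta+e^{-1}.\tag{2.3}$$

The proof needs three lemmas. Constants $C,c>0$ may change from line to line. We twice use the following fact.

> (∗) For any set $U$ of pixels and any integer $1\le s\le n$, one can delete at most $2d|U|/s$ edges of $U$ so that each remaining component has at most $s^d$ pixels.

To see this, cut the torus by $\lceil n/s\rceil$ hyperplanes in each direction, with gaps at most $s$, and average over translations.

**Lemma 2.1.** *For each integer $v\ge3$ there is a family $\mathcal B$ of sets of pixels such that every connected set of at most $v$ pixels lies in a member of $\mathcal B$, and*

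$$\max_i\sum_{B\ni i}|B|\le e^{Cv^\gamma},\qquad \sum_{B\in\mathcal B}|B|\,V_B(f)\le e^{Cv^\gamma}\mathcal E(f)\quad\text{for all }f.$$

*The constant depends only on $d$ and $\rho$.*

**Proof of Lemma 2.1:** Let $b=\lceil v^{1/d^2}\log v\rceil$ and $k=\lceil2v/b\rceil$. The members of $\mathcal B$ are the unions of boxes of radius $b$ about points $z_0,\dots,z_k$, with consecutive points at distance at most $b$. A connected set of at most $v$ pixels is traversed by a walk of at most $2v$ steps. Recording every $b$th position shows that it lies in a member. Each member has at most $Cvb^{d-1}$ pixels, and each pixel lies in at most

$$(k+1)(2b+1)^{d(k+1)}\le e^{Cv^\gamma}$$

members. This proves the first bound.

For the second we use the cut-width argument (see Berger, Kenyon, Mossel and Peres 2005). Apply (∗) to $B$ with $s=\lfloor(|B|/2)^{1/d}\rfloor$, list the components one after another, and order each component recursively. Every initial segment of the resulting order is joined to the rest of $B$ by at most $w=C|B|^{(d-1)/d}$ edges. Since

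$$\Big(1+\frac{d-1}{d^2}\Big)\frac{d-1}d=1-\frac{2d-1}{d^3}<\gamma,$$

we have $w\le Cv^\gamma$.

Fix the colours outside $B$. Take two independent samples on $B$, and exchange their pixels one at a time in this order. At each stage, the law of the pair has density at most $\rho^{2w}$ with respect to its initial law. Also, the marginal law of a pixel is at most $\rho^{4d}$ times any of its full conditional laws. Cauchy–Schwarz along the sequence of exchanges gives

$$V_B(f)\le|B|\rho^{2w+4d}\sum_{i\in B}V_{\{i\}}(f).$$

Multiplying by $|B|$ and summing proves the second bound. □

Let $\mathbf P$ be the law of three independent marked samples from $\pi$, and let $\mathbf P_f=f(x^1)^2\mathbf P$. Call a cluster *large* if it has at least $m$ pixels, and *small* otherwise. Let $G$ be the number of pixels in large clusters.

**Lemma 2.2.** *In the setting of Theorem 2.1,*

$$\mathbf E_f[G]\le e^{Cm^\gamma}\Big(\mathcal E(f)+\sum_iZ_i(m)\Big).$$

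**Proof of Lemma 2.2:** Let $\Gamma$ be a large cluster. By (∗) with $s=\lceil8d/\eta\rceil$, deleting at most $\eta|\Gamma|/4$ of its discordant edges breaks it into fragments of bounded size. The deleted edges join the fragments into a connected graph of bounded degree.

Take a rooted spanning tree of this graph. Repeatedly remove a lowest vertex that carries, together with its remaining descendants, at least $m$ pixels, and remove those descendants with it. Attach any final remainder to an adjacent group. This partitions $\Gamma$ into groups $U$ with $m\le|U|\le Cm$, each connected by its own discordant edges.

Every discordant edge leaving a group was deleted. Hence the groups with more than $\eta|U|$ such edges cover at most half of $\Gamma$. For any other group, put $S=\operatorname{fill}(U)$ and let $K$ be the set of discordant edges in $\partial S\subseteq\partial U$. Then $E(S,K)$ occurs, $|K|\le\eta|S|$, and

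$$m\le|S|\le(1+2dr)|U|\le v$$

for a fixed $v\le Cm$. The condition $m\le n/C$ ensures that $U$ fits in a box of side at most $n/2$.

Take $\mathcal B$ from Lemma 2.1 for this $v$. Let $E_B$ be the union of the events $E(S,K)$ with $S\subseteq B$, $|S|\ge m$ and $|K|\le\eta|S|$. Since the groups are disjoint,

$$G\le2\sum_B|B|\,\mathbf 1_{E_B}.$$

Now $f^2\le2(f-\pi_Bf)^2+2(\pi_Bf)^2$. The function $\pi_Bf$ depends only on colours outside $B$, and $\pi[(\pi_Bf)^2]\le1$. The definition of $p(S,K)$ therefore gives

$$\mathbf P_f(E_B)\le2V_B(f)+2\sum_{i\in B}Z_i(m).$$

Lemma 2.1 completes the proof. □

The next lemma explains the use of three copies. Its analogue for two symbols is false.

**Lemma 2.3.** *Let $\lambda$ be a law on $\{1,2,3\}^J$ with relative entropy $D$ with respect to the uniform law. There are random vectors $\tau,\tau',\tau''$ such that:*

1. *both $\tau$ and $\tau''$ have law $\lambda$;*
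2. *$\tau_j\ne\tau'_j$ for every $j$, and the law of $(\tau,\tau')$ has relative entropy at most $CD$ with respect to the uniform law on such pairs;*
3. *$\mathbf E\,\#\{j:\tau'_j\ne\tau''_j\}\le CD$.*

*Here $C$ is an absolute constant.*

**Proof of Lemma 2.3:** We sample one coordinate at a time. At step $j$, let $\frac13+a_s$ be the probability of the symbol $s$ under $\lambda$ given the prefix $\tau_{<j}$. Let $\frac13+b_s$ be its probability given the prefix $\tau''_{<j}$.

If all $|a_s|$ and $|b_s|$ are at most $1/12$, choose $(\tau_j,\tau'_j)=(s,t)$, for $s\ne t$, with probability

$$\frac16+\frac{2a_s+a_t}3+\frac{2b_t+b_s}3,$$

and set $\tau''_j=\tau'_j$. These numbers are nonnegative, with row sums $\frac13+a_s$ and column sums $\frac13+b_t$.

Otherwise, sample $\tau_j$ and $\tau''_j$ from their conditional laws, and choose $\tau'_j$ uniformly from the symbols other than $\tau_j$.

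In both cases, the relative entropy of the step $(\tau_j,\tau'_j)$ and the probability that $\tau'_j\ne\tau''_j$ are at most $C(|a|^2+|b|^2)$. In the first case this follows from the $\chi^2$ bound on relative entropy. In the second it holds because $|a|^2+|b|^2\ge1/144$. By Pinsker's inequality and the chain rule, the expectations of these bounds sum to at most $CD$. This gives part 3. Part 2 follows from the chain rule, using convexity to remove the conditioning on $\tau''_{<j}$. □

**Proof of Theorem 2.1:** Let $O$ be the orbit of the triple under separate permutations of the copies on each small cluster. Choose a representative of every orbit, and number its small clusters $1,\dots,J$. For $\tau\in\{1,2,3\}^J$, let $x(\tau)$ be the image that uses copy $\tau_j$ on the $j$th small cluster and copy 1 on all large clusters.

Given $O$, we can generate $\mathbf P$ by applying independent uniform permutations to the representative. We generate $\mathbf P_f$ by tilting their law, so that the vector $\tau$ of indices assigned to the first image has law

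$$\lambda_O(\tau)\propto f(x(\tau))^2.$$

Let $D_O$ be the relative entropy of $\lambda_O$ with respect to the uniform law. It is also the relative entropy of the tilted law of the permutations. Put $D=\mathbf E_f[D_O]$.

The logarithmic Sobolev inequality for the uniform law on $\{1,2,3\}^J$ has an absolute constant (Diaconis and Saloff-Coste 1996). Thus

$$D\le C\,\mathbf E\sum_j\operatorname{Var}_{\tau_j}f(x(\tau)),$$

where the expectation is under $\mathbf P$. Assign each small cluster to a set $B$ from Lemma 2.1 that contains it. For this $B$, the value $\pi_Bf(x(\tau))$ does not depend on $\tau_j$. So the $j$th variance is at most the average over $\tau_j$ of $(f-\pi_Bf)^2$. At most $|B|$ clusters are assigned to $B$, and therefore

$$D\le C\sum_B|B|V_B(f)\le e^{Cm^\gamma}\mathcal E(f).\tag{2.4}$$

Under $\mathbf P_f$ the first two images have laws $\nu$ and $\pi$. Given $O$, each of their index vectors has relative entropy at most $D_O$. By Marton's (1996) inequality, each is within Wasserstein distance $\sqrt{JD_O/2}$ of the uniform law. Coupling them accordingly gives

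$$W(\nu,\pi)\le\mathbf E_f[G]+m\sqrt{2ND}.$$

With Lemma 2.2 and (2.4), this proves (2.2).

For (2.3), sample $O$ under $\mathbf P_f$ and apply Lemma 2.3 to $\lambda_O$. On the $j$th small cluster, put copy $\tau_j$ first and copy $\tau'_j$ second. By the chain rule, the law $\mathbf P'$ of the resulting triple satisfies

$$KL(\mathbf P'\,|\,\mathbf P)\le KL(\nu\,|\,\pi)+CD.$$

Its first image still has law $\nu$. Let $\nu'$ be the law of its second image. Since $\mathbf P$ is a product measure, the left side is at least $KL(\nu\,|\,\pi)+KL(\nu'\,|\,\pi)$. Hence

$$KL(\nu'\,|\,\pi)\le CD.\tag{2.5}$$

The image $x(\tau'')$ has law $\nu$. It can differ from the second image only on large clusters and on small clusters with $\tau'_j\ne\tau''_j$. Thus

$$w:=W(\nu,\nu')\le\mathbf E_f[G]+CmD.\tag{2.6}$$

It remains to transfer (2.5) to $\nu$. Changing one pixel changes $\log\pi$ by at most $h+2d\log\rho$. Fano's inequality at each pixel, followed by concavity, shows that the Shannon entropy of $\nu'$ exceeds that of $\nu$ by at most

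$$w\log(eqN/w)\le w\log(eqN)+e^{-1}.$$

Consequently

$$KL(\nu\,|\,\pi)\le KL(\nu'\,|\,\pi)+C(h+\log N)w+e^{-1}.$$

Combining this with (2.4)–(2.6) and Lemma 2.2 proves (2.3). □

## 3. Restoring an Image with Several Colours

### 3.1. The Model and Algorithm

From now on $n$ is even. The true image $X$ has prior law $\mu(x)\propto\prod_{\langle i,j\rangle}\psi(x_i,x_j)$. We consider two families, each with a parameter $\beta>0$.

1. *Potts priors.* Here $\psi(a,b)=\exp(\beta\mathbf 1_{\{a=b\}})$. We use marks with $u=1$.
2. *Pairwise smoothing priors.* Here $\psi(a,b)=\exp(-\beta\Phi(a,b))$, where $\Phi$ is symmetric, $\Phi(a,a)=0$, and $\Phi(a,b)>0$ for $a\ne b$. We use marks with $u=0$.

The second family includes quadratic, absolute-value and truncated quadratic penalties on $q$ grey levels.

Given $X$, the observations $Y_i$ are independent, and $Y_i$ has density $g_{X_i}$. We make the following assumption.

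> **(N)** The densities $g_1,\dots,g_q$ are positive with respect to a common measure and are linearly independent. Each $|\log(g_a/g_b)|$ has a finite exponential moment of some positive order under each of the $q$ densities.

This holds for normal noise with distinct means and any common variance. It also holds when each pixel is replaced by a uniformly chosen colour with any fixed probability in $(0,1)$.

The posterior $\pi$ is (2.1) with $\ell_i(a)=g_a(Y_i)$. One iteration of the algorithm resamples one uniformly chosen pixel from its full conditional law.

### 3.2. The Convergence Result

**Theorem 3.1.** *For each $d\ge2$ there are finite constants $M(d)$ and $\beta_0(d,\Phi)$ such that the following holds. Take a Potts prior with $\max(q,\beta)\ge M(d)$, or a pairwise smoothing prior with $\beta\ge\beta_0(d,\Phi)$. Generate the data from the model, with any noise satisfying (N). For every $\kappa>0$ there is a constant $C$, independent of $n$, such that for all sufficiently large even $n$:*

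1. *With probability at least $1-N^{-\kappa}$ over the data,*

$$KL(f^2\pi\,|\,\pi)\le e^{C(\log N)^\gamma}\mathcal E(f)\quad\text{whenever }\pi[f^2]=1.\tag{3.1}$$

*On the same event, for every initial image $x$ and every $\epsilon\in(0,1/2]$,*

$$TV(P^T(x,\cdot),\pi)\le W(P^T(x,\cdot),\pi)\le\epsilon\quad\text{for }T\ge Ne^{C(\log N)^\gamma}\log(1/\epsilon).$$

2. *For every integer $s$ with $2\le s\le N$,*

$$\mathbf E\Big[\max_x\frac1{sN}\sum_{t<sN}\frac{W(P^t(x,\cdot),\pi)}N\Big]\le s^{-1/2}e^{C(\log s)^\gamma}.$$

By Theorem 2.1, the main task is to bound $Z_i(m)$. We do this in three lemmas.

In a marked image, a pixel has *phase* $0$ if all its edges are blank. It has phase $a\in\{1,\dots,q\}$ if all its edges are marked $(a,a)$. A pixel with no phase is *irregular*. Neighbouring pixels that both have a phase have the same one.

**Lemma 3.1.** *Let $\delta>0$. For Potts priors, suppose that $\max(q,\beta)$ is large enough in terms of $d$ and $\delta$. For smoothing priors, suppose that $\beta$ is large enough in terms of $d$, $\delta$ and $\Phi$. Then, for large even $n$ and every set $A$, the prior probability that all pixels of $A$ are irregular is at most $\delta^{|A|}$.*

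This is a form of the estimate of Kotecký and Shlosman (1982). We give the proof to show the uniformity in the parameters.

**Proof of Lemma 3.1:** Consider a reflection of the torus in hyperplanes of pixels. Given the colours and marks in those hyperplanes, the two halves are independent and have mirror-image laws. The marked prior is therefore reflection positive.

For an event $F$ on a unit cube, let $z(F)$ be the $N$th root of the probability that all $N$ successive reflections of $F$ occur. The chessboard estimate states that events $F_1,\dots,F_k$ on distinct unit cubes occur together with probability at most $\prod_jz(F_j)$ (Fröhlich, Israel, Lieb and Simon 1978).

Call a unit cube *mixed* unless its edges are all blank or all marked $(a,a)$ for one $a$. We bound the sum $z$ of $z(F)$ over patterns that describe a mixed cube.

For the Potts prior, a pattern specifies a nonempty proper subset of the cube's edges as nonblank. Reflect it throughout the torus, and suppose that the resulting nonblank graph has $k$ components and $l$ edges. Put $L=\max\{q,(e^\beta-1)^d\}$. The total weight of this graph is

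$$q^k(e^\beta-1)^l\le L^{k+l/d},$$

while the normalizing constant is at least $L^N$.

Every nonblank edge extends by reflection to a line of $n$ pixels. At least $2^{-d}N$ pixels have edges of both kinds, and each of these has nonblank degree at most $2d-2$. Writing $C_i$ for the component of $i$, we get

$$k+\frac ld=\sum_i\Big(\frac1{|C_i|}+\frac{\deg i}{2d}\Big)\le N\Big(1+\frac1n-\frac1{d2^d}\Big).$$

So $z\le CL^{-c}$ for large $n$, with constants depending only on $d$.

For a smoothing prior, a pattern is a nonconstant colouring of the cube. Its reflection has at least $2^{1-d}N$ edges with unequal colours. The normalizing constant is at least 1, so

$$z\le q^{2^d}\exp\{-2^{1-d}\beta\min_{a\ne b}\Phi(a,b)\}.$$

In both cases $z$ can be made arbitrarily small. Since $d\ge2$, every irregular pixel belongs to a mixed cube. Choosing one for each pixel of $A$ gives at least $2^{-d}|A|$ distinct cubes. The probability in the lemma is therefore at most $(2^dz^{2^{-d}})^{|A|}$. □

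Call three marked images $x^1,x^2,x^3$, defined jointly with $Y$, a *posterior triple* if each pair $(x^j,Y)$ has the law of the marked true image and its data. We assume nothing about the dependence between the copies.

A pixel is irregular for the triple if it is irregular in some copy. If all pixels of $A$ are irregular, one copy accounts for at least a third of them. Lemma 3.1 thus gives

$$\Pr(\text{all pixels of }A\text{ are irregular})\le\varepsilon^{|A|},\qquad\varepsilon=3\delta^{1/3}.\tag{3.2}$$

We will need $\varepsilon$ to be small in terms of $d$ only. This choice determines $M(d)$ and $\beta_0(d,\Phi)$.

Put $R=4r^2$. A *cell* is a box of side $R$. It is *bad* if it meets a cluster with more than $r^d$ pixels.

**Lemma 3.2.** *Let $r$ be large enough in terms of $d$ and the noise, and let $n$ be large. For every posterior triple, any $k$ given disjoint cells are all bad with probability at most $e^{-k}$.*

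**Proof of Lemma 3.2:** Call two pixels $*$-adjacent if they are at distance 1. A *contour* is a $*$-connected component of the irregular pixels. A contour with at most $r$ pixels is *short*. Its *hull* is obtained by regarding it as a subset of $\mathbf Z^d$ and adding the finite components of its complement. A hull has at most $r^d$ pixels. Two hulls are either nested or at distance at least 2.

The pixels outside a hull and $*$-adjacent to it are not irregular. They form a nearest-neighbour connected set (Timár 2013), which we call its *collar*.

By linear independence, there are bounded functions $\varphi_a$ with $\int\varphi_ag_b=\mathbf 1_{\{a=b\}}$. In each cell $Q$, choose $r^d$ *test pixels* at mutual distance at least $4r$. Consider the following events.

- (a) A contour that is not short meets $Q$.
- (b) More than a tenth of the test pixels lie in hulls of short contours.
- (c$_j$) For some $a$, the average of $\varphi_a(Y_i)$ over the test pixels differs by more than $0.1$ from the frequency of colour $a$ among them in $x^j$.
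- (d$_j$) For some $a$, more than $0.55r^d$ test pixels have both phase $0$ and colour $a$ in $x^j$.

We claim that $Q$ is not bad if none of these eight events occurs. Consider the maximal hulls of the contours meeting $Q$. A path in $Q$ between two pixels outside these hulls can be rerouted along collars so that it avoids all irregular pixels. Hence each copy $x^j$ has a single phase $a_j$ on the collars and on the part of $Q$ outside the hulls.

Suppose that $a_j=a\ne0$. By (b), colour $a$ has frequency at least $0.9$ among the test pixels of $x^j$. In a copy with a different nonzero phase its frequency is at most $0.1$. In a copy with phase $0$ it is at most $0.65$. By (c), the frequencies in two copies differ by at most $0.2$. Therefore $a_1=a_2=a_3$.

It follows that all edges touching a collar, or touching $Q$ outside the hulls, are concordant. Every cluster meeting $Q$ is then a single pixel or lies in a hull. This proves the claim.

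Now take $k'$ cells at mutual distance at least $R$. For each of the eight types, the probability that it occurs in all these cells is at most $\zeta^{k'}$, where $\zeta\to0$ as $r\to\infty$:

- For (a), each cell gives a $*$-connected set of $r$ irregular pixels that meets it, and these sets are disjoint. By (3.2) we may use $R^d(C\varepsilon)^r$.
- For (b), distinct test pixels give disjoint contours. The sum of $\varepsilon^{|A|}$ over possible short contours $A$ whose hull contains a given pixel is at most $C\varepsilon$. We may use $2^{r^d}(C\varepsilon)^{r^d/10}$.
- For (c$_j$), condition on $x^j$. The observations are then independent, and Hoeffding's inequality gives $2qe^{-cr^d}$.
- For (d$_j$), condition on the blank edges of $x^j$. Pixels of phase $0$ then have independent uniform colours, and Hoeffding's inequality gives $qe^{-cr^d}$.

In the first two bounds $C$ depends only on $d$.

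Among $k$ disjoint cells we can select at least $5^{-d}k$ at mutual distance at least $R$. If all are bad, at least an eighth of them share a type. The probability is at most $8^k\zeta^{5^{-d}k/8}$, which is at most $e^{-k}$ for large $r$. □

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, one can choose $r$ and $\eta$, independently of $n$, so that*

$$\mathbf E[Z_i(m)]\le Ce^{-cm}$$

*for all $i$, all $m$ and all large even $n$.*

**Proof of Lemma 3.3:** Fix a region $S$ and a set $K\subseteq\partial S$. Put $v=|S|$ and $k=|K|$.

We first remove the maximum from the definition of $p(S,K)$. Condition on $x^2$, on $x^3$, and on the marks of $x^1$ on $\partial S\setminus K$. The event $E(S,K)$ requires these marks to equal those of $x^2$. Given the marks, the outside colours affect the law of $x^1$ within $S$ only through the $k$ factors $\psi$ on the edges of $K$. Replacing the outside colours by those of $x^2$ thus changes this law by a factor of at most $\rho^{2k}$.

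Let $\tilde x^1$ be obtained from $x^2$ by resampling the colours in $S$, and the marks within $S$ and on $K$, from their conditional posterior law. Then $(\tilde x^1,x^2,x^3)$ is a posterior triple, and

$$\mathbf E[p(S,K)]\le\rho^{2k}\Pr(E(S,K)),\tag{3.3}$$

where the probability refers to this triple.

Let $b$ be the number of pixels of $S$ that touch $\partial S$, so that $b\ge|\partial S|/(2d)$. We bound $\Pr(E(S,K))$ in two ways.

On $E(S,K)$, each of these $b$ pixels belongs to $U$ and so has a discordant edge. If it does not touch $K$, it also has a concordant edge. Such a pixel is irregular, because a pixel with a phase in every copy has edges that are all concordant or all discordant. By (3.2),

$$\Pr(E(S,K))\le\varepsilon^{b-k}.$$

Next, tile $\mathbf Z^d$ by cells. A cell that meets both $S$ and its complement contains one of the $b$ pixels. Hence at least $v/R^d-b$ cells lie in $S$. On $E(S,K)$ each of them meets $U$, since the components of $S\setminus U$ have at most $r$ pixels. They are therefore all bad, and Lemma 3.2 gives

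$$\Pr(E(S,K))\le e^{b-v/R^d}.$$

Take the geometric mean of the two bounds, and put $\theta=(e\varepsilon)^{1/(4d)}$. Then (3.3) gives

$$\mathbf E[p(S,K)]\le(\rho^2\varepsilon^{-1/2})^k\,\theta^{|\partial S|}\,e^{-v/(2R^d)}.\tag{3.4}$$

We now sum over regions of size $v$ containing $i$. Each component of the complement of $S$ contributes a minimal edge cutset to $\partial S$. Such a cutset is connected when edges of a common unit square are declared adjacent (Timár 2013). Hence at most $C^t$ cutsets of size $t$ contain a given edge, where $C$ depends only on $d$. Each of our cutsets encloses more than $r$ pixels. By the isoperimetric inequality it has at least $\sqrt r$ edges.

Explore $S$ from $i$ by a fixed rule, making at most $2dv$ examinations of edges. When the examined edge belongs to a cutset not met before, record that entire cutset. Otherwise record an empty entry. This list determines $S$. Taking $\varepsilon$ small enough that $C\theta\le e^{-2}$, we obtain

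$$\sum_{S\ni i,\ |S|=v}\theta^{|\partial S|}\le\Big(1+\sum_{t\ge\sqrt r}(C\theta)^t\Big)^{2dv}\le\exp(2dv\,e^{-\sqrt r}).\tag{3.5}$$

Choose $r$ large enough for Lemma 3.2 and so that $2de^{-\sqrt r}\le1/(8R^d)$. Then choose $\eta$ so small that, for every $v$,

$$\sum_{k\le\eta v}\binom{2dv}k(\rho^2\varepsilon^{-1/2})^k\le e^{v/(8R^d)}.$$

By (3.4) and (3.5), regions of size $v$ contribute at most $e^{-v/(4R^d)}$ to $\mathbf E[Z_i(m)]$. Summing over $v\ge m$ proves the lemma. □

**Proof of Theorem 3.1:** Take $m=\lceil A\log N\rceil$, with $A$ large. By Lemma 3.3, assumption (N) and Markov's inequality, with probability at least $1-N^{-\kappa}$ we have

$$\sum_iZ_i(m)\le N^{-1}\quad\text{and}\quad h\le A\log N.$$

We work on this event. Write $\operatorname{Ent}(g)=\pi[g\log g]-\pi[g]\log\pi[g]$. For large $N$, (2.3) and homogeneity give

$$\operatorname{Ent}(f^2)\le\Lambda\,\mathcal E(f)+\tfrac12\pi[f^2],\qquad\Lambda=e^{C(\log N)^\gamma}.\tag{3.6}$$

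This holds for all real $f$, since $\mathcal E(|f|)\le\mathcal E(f)$.

To remove the last term, let $f_+$ and $f_-$ be the positive and negative parts of $f$ minus a median. Each is supported on a set of probability at most $1/2$, so $\operatorname{Ent}(f_\pm^2)\ge(\log2)\pi[f_\pm^2]$. Also $\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)$. Applying (3.6) to $f_\pm$ therefore gives $\operatorname{Var}_\pi f\le6\Lambda\mathcal E(f)$. The inequality of Rothaus (1985),

$$\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-\pi[f])^2)+2\operatorname{Var}_\pi f,$$

now yields $\operatorname{Ent}(f^2)\le16\Lambda\mathcal E(f)$. This proves (3.1).

Write $P^t(x,\cdot)=f_t^2\pi$ with $f_t\ge0$, and put $H_t=\operatorname{Ent}(f_t^2)$. Updating pixel $i$ decreases relative entropy by the mean conditional entropy of $f_t^2$ at $i$. This is at least $V_{\{i\}}(f_t)$, because $\operatorname{Ent}(f^2)\ge\operatorname{Var}f$ for nonnegative $f$. By convexity,

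$$H_{t+1}\le H_t-N^{-1}\mathcal E(f_t).\tag{3.7}$$

Since $H_0\le CN\log N$, we get $H_T\le CN(\log N)e^{-T/(16N\Lambda)}$. Pinsker's inequality gives $W\le N\sqrt{H_T/2}$, and part 1 follows.

For part 2, note that (3.7) holds for all data. Summing it gives

$$\frac1{sN}\sum_{t<sN}\mathcal E(f_t)\le\frac1s\max_x\log\frac1{\pi(x)}.$$

By (N), the right side has expectation at most $CN/s$. Take $m=\lceil A\log s\rceil$, with $A$ large enough that $m>r^d$ and $\mathbf E\sum_iZ_i(m)\le CN/s$. Apply (2.2) to each $f_t$, average over $t$, and use the concavity of the square root. This proves part 2. □

## 4. Results on the Influence of Distant Pixels

Lemma 3.3 also controls the worst possible boundary condition, even one chosen after seeing the data. Let $B_L$ be the box of radius $L$ about a pixel $i$. Let $\pi^\xi$ be the posterior conditioned on the colours $\xi$ outside $B_L$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, there are $C,c>0$ such that, for all large even $n$ and all $L$ with $2L+1\le n/2$,*

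$$\mathbf E\Big[\max_\xi TV\big(\pi^\xi(x_i\in\cdot),\pi(x_i\in\cdot)\big)\Big]\le Ce^{-cL}.$$

**Proof:** We may assume that $L$ is large. Take independent marked images $x^1\sim\pi^\xi$ and $x^2,x^3\sim\pi$. When the cluster of $i$ lies in $B_L$, exchange the first two copies on it. This operation preserves the joint law. So the total variation distance is at most the probability that the cluster leaves $B_L$.

Suppose that it does. Let $U_s$ be the set of pixels joined to $i$ by discordant edges within $B_s$. Then $s\le|U_s|\le(2L+1)^d$ for $s\le L$. Hence, for large $L$, some $s\in[L/2,L-1]$ satisfies

$$|U_{s+1}|\le(1+\eta)|U_s|.$$

The discordant edges leaving $U_s$ end at distinct pixels of $U_{s+1}\setminus B_s$, so there are at most $\eta|U_s|$ of them. Thus $E(S,K)$ occurs for $S=\operatorname{fill}(U_s)\subseteq B_L$ and some $K$ with $|K|\le\eta|S|$. The probability of this is at most $Z_i(L/2)$, for every $\xi$. Lemma 3.3 completes the proof. □

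## 5. Discussion of the Assumptions

The high-probability statement cannot be replaced by one about all data. With two colours and normal noise, observations midway between the two means make the posterior equal to the prior. The sampler is then exponentially slow at low temperature. Some identifiability condition is needed for the same reason, since identical noise densities also leave the prior unchanged.

The noise enters Lemma 3.3 only through the size of cell needed to identify a phase from the data. The constant $C$ grows with this size, so the theorem describes growth in $N$ and does not provide a practical iteration count. We do not claim that the exponent $1-1/d^2$ is optimal.

The restrictions on $(q,\beta)$ and on the parity of $n$ are used only in Lemma 3.1. Theorem 2.1 holds without them. Potts priors with few colours near their critical point are not covered, and would need another way to estimate the clusters.

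## References

Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs, *Probability Theory and Related Fields* **131**: 311–340.

Besag, J. (1986). On the statistical analysis of dirty pictures, *Journal of the Royal Statistical Society* B **48**: 259–302.

Blanca, A., Gheissari, R., Park, H. and Zhang, X. (2026). Rapid mixing of Potts Glauber dynamics throughout uniqueness. arXiv:2610.42059.

Borgs, C., Chayes, J. T. and Tetali, P. (2012). Tight bounds for mixing of the Swendsen–Wang algorithm at the Potts transition point, *Probability Theory and Related Fields* **152**: 509–557.

Caputo, P. and Sinclair, A. (2018). Entropy production in nonlinear recombination models, *Bernoulli* **24**: 3246–3282.

Chazottes, J.-R., Redig, F. and Völlering, F. (2011). The Poincaré inequality for Markov random fields proved via disagreement percolation, *Indagationes Mathematicae* **22**: 149–164.

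Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains, *The Annals of Applied Probability* **6**: 695–750.

Ding, J., Song, J. and Sun, R. (2023). A new correlation inequality for Ising models with external fields, *Probability Theory and Related Fields* **186**: 477–492.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm, *Physical Review* D **38**: 2009–2012.

El Alaoui, A., Eldan, R., Gheissari, R. and Piana, A. (2023). Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

El Alaoui, A. and Montanari, A. (2021). On the computational tractability of statistical estimation on amenable graphs, *Probability Theory and Related Fields* **181**: 815–864.

Fröhlich, J., Israel, R., Lieb, E. H. and Simon, B. (1978). Phase transitions and reflection positivity I, *Communications in Mathematical Physics* **62**: 1–34.

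Geman, S. and Geman, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images, *IEEE Transactions on Pattern Analysis and Machine Intelligence* **6**: 721–741.

Gibbs, A. L. (2004). Convergence in the Wasserstein metric for Markov chain Monte Carlo algorithms with applications to image restoration, *Stochastic Models* **20**: 473–492.

Han, Y. (2026). Glauber dynamics for random field Ising models on bounded degree graphs and MLSI. arXiv:2605.02002.

Kotecký, R. and Shlosman, S. B. (1982). First-order phase transitions in large entropy lattice models, *Communications in Mathematical Physics* **83**: 493–515.

Martinelli, F. and Olivieri, E. (1994). Approach to equilibrium of Glauber dynamics in the one phase region I, *Communications in Mathematical Physics* **161**: 447–486.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, *The Annals of Probability* **24**: 857–866.

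Nishimori, H. and Wong, K. Y. M. (1999). Statistical mechanics of image restoration and error-correcting codes, *Physical Review* E **60**: 132–144.

Rebeschini, P. and van Handel, R. (2015). Phase transitions in nonlinear filtering, *Electronic Journal of Probability* **20**.

Rothaus, O. S. (1985). Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities, *Journal of Functional Analysis* **64**: 296–313.

Timár, Á. (2013). Boundary-connectivity via graph theory, *Proceedings of the American Mathematical Society* **141**: 475–480.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet, *Communications in Mathematical Physics* **152**: 161–166.

Yin, C. and Khemani, V. (2026). Fast mixing and thermal phases from strong decay of correlations. arXiv:2611.17433.
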